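\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Stochastic gradient algorithms for strongly convex functions\\
in general norms: tight convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For functions that are $\mu$-strongly convex in a Euclidean norm, $T$ stochastic gradients give an error of order $1/(\mu T)$. We show that no algorithm keeps this rate in general norms, and we find the rates that replace it. For Lipschitz functions the minimax rate over all norms is $\Theta(T^{-2/3})$, with or without noise. For smooth functions with condition number $\kappa$ and noise of bounded variance, it is $\kappa^2/T$ up to logarithms, rather than $\kappa/T$. For bounded noise it is at least $\kappa^{3/2}/T$.
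\end{abstract}

\section{Introduction}
We study the problem
\[
  \min_{x\in\X} f(x),
\]
where $\X\subset\R^d$ is a compact convex set with interior points, $\R^d$ carries an arbitrary norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and $\X$ has diameter at most $D$. An algorithm knows $\X$, the norm and all parameters, and may be randomized. It makes $T$ adaptive queries in $\X$ and returns $\hat x\in\X$. Query $t$, made at $x$, is answered by $G(x,\xi_t)$, where the $\xi_t$ are i.i.d. The mean $g(x)=\E_\xi G(x,\xi)$ satisfies
\[
  f(y)\ge f(x)+\ip{g(x)}{y-x}+\tfrac\mu2\|y-x\|^2\qquad(x,y\in\X).
\]
In the \emph{smooth} case, $\|g(x)-g(y)\|_*\le L\|x-y\|$ and $\kappa=L/\mu$. The noise is then either bounded, $\|G-g\|_*\le Q$, or of bounded variance, $\E\|G-g\|_*^2\le\sigma^2$. In the \emph{Lipschitz} case we assume instead that $\|G\|_*\le M$.

Zhu \cite{zhu} obtained the high probability rate $O(Q^2/(\mu T))$ for the smooth case with bounded noise. With $D$, $L$ and $Q$ fixed, this is $O(\kappa/T)$. The assumptions there are written with a norm and its dual, as above, but the proofs use Euclidean identities. Known bounds for other norms carry an extra factor that depends on the geometry of the space \cite{jn,gl2}. This factor disappears if $f$ is quadratic with additive noise, or if $f$ owes its strong convexity to a known regularizer (Section~\ref{sec:note}). It is therefore natural to ask whether a better algorithm removes it altogether.

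We prove that none does. Define the \emph{distortion} of a norm as the least $\chi$ for which some Euclidean norm $|\cdot|$ satisfies $\|x\|^2\le|x|^2\le\chi\|x\|^2$. The worst minimax error over norms of distortion at most $\chi$ is as follows, up to absolute constants. The two smooth rows hold for large $T$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
class & minimax error & range\\ \hline
smooth, bounded noise & $\chi\,Q^2/(\mu T)$ & $\chi\le\sqrt\kappa/7$\\
smooth, bounded variance & $\chi\,\sigma^2/(\mu T)$ & $\chi\le c\kappa/\ln^5\kappa$\\
Lipschitz, with or without noise & $\min\{\chi,T^{1/3}\}\,M^2/(\mu T)$ & all $\chi$ and $T$\\ \hline
\end{tabular}
\end{center}
In the smooth case the distortion never exceeds $\kappa$, so the second row covers nearly the whole range. Since the bounds are dimension-free, the dimension of the hard examples is allowed to grow with $T$.

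\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$, taken entrywise for vectors. The minimizer of $f$ on $\X$ is $x_*$. The letters $c$, $C$ and the symbols $O$, $\Omega$, $\Theta$ involve absolute constants only. In the examples, $|\cdot|$ is the standard Euclidean norm and a vector is divided into \emph{blocks} $x_i\in\R^m$. We set
\begin{equation}\label{eq:norm}
  \|x\|_{(\chi)}=\max\Big\{\max_i|x_i|,\ |x|/\sqrt\chi\Big\}.
\end{equation}
This norm has distortion at most $\chi$. Its dual satisfies $\|g\|_*\le\min\{\sum_i|g_i|,\sqrt\chi\,|g|\}$.

\section{Stochastic gradient algorithms for smooth functions}
The simplest strategy is to ignore the given norm and run a Euclidean method.

\begin{prop}\label{prop:euclid}
Let the norm have distortion $\chi$. In the smooth case $\chi\le\kappa$, and some algorithm satisfies
\[
  \E f(\hat x)-f(x_*)\le C\Big(\frac{\chi LD^2}{T^2}+\frac{\chi\sigma^2}{\mu T}\Big).
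\]
In the Lipschitz case some algorithm satisfies $\E f(\hat x)-f(x_*)\le 2\chi M^2/(\mu T)$.
\end{prop}

Theorem~\ref{thm:bounded} shows that the noise term of this bound is optimal, even under the bounded noise assumption of \cite{zhu}.

\begin{thm}\label{thm:bounded}
Let $\mu,L,Q,D>0$, $1\le\chi\le\sqrt\kappa/7$ and $T\ge\chi^2$. There is a finite-dimensional normed space of distortion at most $\chi$ for which the following holds on its ball $\X$ of diameter $D$. For every algorithm there is a smooth problem with noise bounded by $Q$ such that
\[
  \Pr\Big\{f(\hat x)-f(x_*)\ge c\min\Big\{\frac{\chi Q^2}{\mu T},\ \mu D^2\Big\}\Big\}\ge\frac12 .
\]
\end{thm}

If only the variance is bounded, the distortion may go almost up to $\kappa$.

\begin{thm}\label{thm:variance}
Let $\mu,L,\sigma,D>0$, $\kappa\ge8$, $1\le\chi\le c\kappa/\ln^5\kappa$ and $T\ge\kappa$. The conclusion of Theorem~\ref{thm:bounded} holds for smooth problems with variance at most $\sigma^2$, with $\sigma$ in place of $Q$.
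\end{thm}

Fix $D$, $L$ and the noise level, and let $T$ be large. Over all norms, the minimax error under bounded variance is then of order $\kappa^2/T$, up to a factor $\ln^5\kappa$. Under bounded noise its order lies between $\kappa^{3/2}/T$ and $\kappa^2/T$. We have not closed this last gap.

The note \cite{zhu} emphasizes the regime $\kappa=\Theta(\sqrt T)$, where the Euclidean rate becomes $T^{-1/2}$. The problem class grows with $\kappa$, so in this regime we may apply the two theorems with condition numbers $T^{2/5}$ and $T^{1/3}$. In general norms the error is thus at least of order $T^{-2/5}$ under bounded noise, and $T^{-1/3}/\ln^5T$ under bounded variance.

\begin{remark}
The closest earlier work is that of Juditsky and Nesterov \cite{jn}. Suppose that a $1$-strongly convex prox-function is bounded by $A\|x\|^2$. Their multi-stage method then has a rate proportional to $A/(\mu T)$, while their lower bound is for the Euclidean norm. Ghadimi and Lan \cite{gl2} use a similar growth condition for smooth problems. One can always take $A\le\chi/2$, so our theorems show that the linear dependence on $A$ is necessary in the worst case. The lower bounds of \cite{abrw} measure strong convexity in the Euclidean norm. Our results concern the worst norm of a given distortion. They do not decide whether the factor $\ln d$ in \cite{jn} is needed for $\ell_1$.
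\end{remark}

\section{Stochastic subgradient algorithm for Lipschitz functions}
Without smoothness the distortion can be arbitrarily large, but its effect on the rate is limited. Fix any $\psi$ that is $\mu$-strongly convex and $M$-Lipschitz on $\X$. Every function in the problem class qualifies, so such a $\psi$ exists whenever the class is nonempty. Algorithm~\ref{alg:1} is dual averaging \cite{nesterov,xiao} with the weights proportional to $t$ used in \cite{lsb,zhu}. The regularizer receives the smaller weights $t^{2/3}$.

\begin{algorithm}[ht]
\caption{Weighted dual averaging in a general norm}\label{alg:1}
\begin{algorithmic}[1]
\STATE Input: $\psi$. Put $W_t=\sum_{\tau\le t}\tau^{2/3}$ and $\bar x_0=x_0=\argmin_\X\psi$.
\FOR{$t\in[T]$}
\STATE Query $\hat g_t=G(x_{t-1},\xi_t)$.
\STATE $x_t=\argmin_{x\in\X}\big\{\sum_{\tau\le t}\tau\ip{\hat g_\tau}{x}+W_{t+1}\psi(x)\big\}$.
\STATE $\bar x_t=\bar x_{t-1}+\frac2{t+1}(x_{t-1}-\bar x_{t-1})$.
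\ENDFOR
\STATE Return $\bar x_T$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
In the Lipschitz case, for every norm and every $\theta>0$, Algorithm~\ref{alg:1} satisfies
\[
  \Pr\Big\{f(\bar x_T)-f(x_*)\ge\frac{4M^2}{\mu T^{2/3}}+\theta\,\frac{4M^2}{\mu T}\Big\}\le e^{-\theta}.
\]
\end{thm}

The better of Proposition~\ref{prop:euclid} and Theorem~\ref{thm:upper} is optimal, even without noise.

\begin{thm}\label{thm:lip}
Let $\mu,M>0$, $\chi\ge1$ and $T\ge1$. There are a finite-dimensional normed space of distortion at most $\chi$ and a domain $\X$ for which the following holds. For every algorithm that receives exact values and gradients, there is a $\mu$-strongly convex, $M$-Lipschitz function on $\X$ such that
\[
  \Pr\Big\{f(\hat x)-f(x_*)\ge c\min\{\chi,T^{1/3}\}\frac{M^2}{\mu T}\Big\}\ge\frac12 .
\]
\end{thm}

The exponent $2/3$ already occurs for a standard norm.

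\begin{prop}\label{prop:l3}
Let $T\ge2$. For some $d$ and some domain in $(\R^d,\|\cdot\|_3)$, the conclusion of Theorem~\ref{thm:lip} holds with error $cM^2/(\mu T^{2/3}\ln^3T)$.
\end{prop}

\begin{remark}
The Euclidean rate is $\Theta(M^2/(\mu T))$ \cite{ny,hk,rss,lsb}. Put $K=M^2/(\mu\epsilon)$. Accuracy $\epsilon$ costs $\Theta(K)$ queries in Euclidean spaces, and by the two theorems it costs $\Theta(K^{3/2})$ queries in general normed spaces. We count queries only, and not the cost of finding $\psi$ or of solving Step~4.
\end{remark}

\section{A note on hidden curvature}\label{sec:note}
This section is informal. Two familiar families of examples cannot give our lower bounds. If $f$ is a convex function plus a known $\mu$-strongly convex one, composite methods attain the Euclidean rate in any norm; see \cite{xiao,dg,lz} for results of this kind. If $f$ is quadratic with Hessian $H$ and additive noise $\zeta$, averaging \cite{pj} has asymptotic error $\E\ip{\zeta}{H^{-1}\zeta}/(2T)\le\sigma^2/(2\mu T)$, again in any norm.

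A hard function must therefore hide where its curvature is small. In the norm \eqref{eq:norm}, every single block needs Euclidean curvature $\mu$, but a direction spread over many blocks needs only $\mu/\chi$. Our functions are nearly flat along hidden directions of the second kind, and the minimizer lies far away along them. The difficulty is that partial knowledge of a flat direction tends to produce gradients that disclose more of it.

We prevent this in two ways. With bounded noise, partial knowledge is unavoidable, because a sample mean is correlated with the true gradient. The first construction charges a query for its component orthogonal to the current hidden direction. The charge keeps the next direction out of the gradient until the current one is known with constant correlation. The second construction arranges the flat directions in binary trees, and switches a direction off while any block under it is undiscovered.

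Several ingredients are borrowed. Maxima of shifted linear functions, smoothed by infimal convolution, come from \cite{ny,gn}. Random hidden directions with a small insensitive zone are used in \cite{ws}. The oracle that discloses the next direction with small probability is from \cite{acdfsw}.

\section{Proofs}
We derive Theorem~\ref{thm:bounded} from Lemma~\ref{lem:chain}, and the other lower bounds from Lemmas~\ref{lem:gate}--\ref{lem:progress}. Both hard functions are defined by partial minimization, and Lemma~\ref{lem:partial} gives their regularity.

We work in convenient units and rescale as follows. Let an example have strong convexity $\mu_0$ and noise level (or Lipschitz constant) $V_0$, and let the output be worse than a point $e$ by $\epsilon_0$. The function $(\mu\rho^2/\mu_0)f(x/\rho)$ has strong convexity $\mu$, the same condition number, and level $\mu\rho V_0/\mu_0$. Take the largest $\rho$ for which this level is at most $V$ and $\|\rho e\|\le D/2$. The error becomes
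\begin{equation}\label{eq:scale}
  \min\Big\{\frac{\epsilon_0\mu_0}{V_0^2}\cdot\frac{V^2}{\mu},\ \ \frac{\epsilon_0}{4\mu_0\|e\|^2}\cdot\mu D^2\Big\}.
\end{equation}
In the Lipschitz case we choose the domain ourselves, so the second term is absent. The hidden vector $e$ will be random. By averaging, a failure probability of $1/2$ then also holds for some fixed $e$.

\begin{proof}[Proof of Proposition~\ref{prop:euclid}]
In the smooth case $f$ is twice differentiable at some interior point. Its Hessian there satisfies $\mu\|v\|^2\le\ip{Hv}{v}\le L\|v\|^2$, so $\chi\le\kappa$.

Now take $|\cdot|$ as in the definition of $\chi$. In this norm $f$ is $(\mu/\chi)$-strongly convex and the squared diameter is at most $\chi D^2$. The constants $L$, $\sigma$ and $M$ remain valid. It suffices to substitute these values into the Euclidean bounds on the expected error, which are $O(LD^2/T^2+\sigma^2/(\mu T))$ in the smooth case \cite{gl1} and $2M^2/(\mu(T+1))$ in the Lipschitz case \cite{lsb}.
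\end{proof}

\subsection*{The first construction}
Fix integers $k,m\ge1$ and a radius $R>0$. Here $x=(x_1,\dots,x_k)$ consists of $k$ \emph{stages}, and each stage $x_j\in\R^{km}$ consists of $k$ blocks. The norm is $\|\cdot\|_{(k)}$, taken over all $k^2$ blocks. Let $e=(e_1,\dots,e_k)$ with $e_j\in\{\pm(km)^{-1/2}\}^{km}$. Thus $|e_j|=1$, each block of $e$ has length $k^{-1/2}$, and $\|e\|=1$. Put $\eta=1/(6k)$ and $\delta=\eta/(2R+5)$. Define
\begin{equation}\label{eq:chain}
  f(x)=\min_{s\in[0,1]^k,\ z\in[\eta,\infty)^k}\Big\{
  \sum_{j=1}^k\Big[\Big(1+\frac1{z_j}\Big)|x_j-s_je_j|^2+\eta(s_j^2+s_j)\Big]+\max_{j\in[k]}P_j\Big\},
  \qquad P_j=\sum_{i\ge j}z_i-s_j .
\end{equation}
The minimum is attained, since $P_1\ge\sum_iz_i-1$. Let $(s,z)$ be the minimizer of least Euclidean norm. Set $a_j=2(1+1/z_j)$ and $b_j=a_js_j$. Both lie in $[0,14k]$.

\begin{lem}\label{lem:chain}
The function \eqref{eq:chain} is $\frac27$-strongly convex and $14k^2$-smooth. Stage $j$ of its gradient is $a_jx_j-b_je_j$, and $f(e)\le-\frac12$. Suppose that $|x|\le R$ and that, for some $j$,
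\begin{equation}\label{eq:corr}
  |\ip{x_j}{e_j}|\le|x_j|/3,\qquad |\ip{x_l}{e_l}|\le\delta|x_l|\quad\text{for all }l>j .
\end{equation}
Then $f(x)\ge0$, $b_j\le4$, and $b_l=0$ for all $l>j$.
\end{lem}
\begin{proof}
Let $\mathcal Q(x,s)=\sum_j|x_j-s_je_j|^2+\eta|s|^2$. The objective minus $\mathcal Q$ is jointly convex, because $|v|^2/z$ is. By Cauchy--Schwarz, for all real $s$ we have $|x|^2\le(1+6k)\mathcal Q$, and every block of $x$ has squared length at most $7\mathcal Q$. Hence $\|x\|^2\le7\mathcal Q$. For fixed $(s,z)$, the second-order term in a displacement $v$ of $x$ is at most $(1+6k)|v|^2\le7k^2\|v\|^2$. Lemma~\ref{lem:partial} now gives the two constants and the gradient. The choice $s_j=1$, $z_j=\eta$ gives $f(e)\le3k\eta-1=-\frac12$.

Increasing $z_i$ raises the maximum at rate at most one. Optimality therefore gives
\begin{equation}\label{eq:z}
  z_i\ge|x_i-s_ie_i|\ge\big(|x_i|^2-\ip{x_i}{e_i}^2\big)^{1/2}.
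\end{equation}
If $s_i>0$, we may also decrease $s_i$, and optimality gives
\begin{equation}\label{eq:s}
  a_i(s_i-\ip{x_i}{e_i})+\eta\le\mathbf 1\{P_i=\max\nolimits_lP_l\}.
\end{equation}
By \eqref{eq:corr} and \eqref{eq:z}, $\ip{x_j}{e_j}\le z_j/\sqrt8$. So either $s_j=0$, or \eqref{eq:s} gives $s_j\le z_j/\sqrt8+z_j/2$. In both cases $s_j<z_j$. It follows that $b_j\le4$ and $f(x)\ge P_j>0$.

For $l>j$ we have $P_j-P_l\ge z_j-s_j>0$, so $P_l$ is not maximal. Also $z_l\ge|x_l|/2$ by \eqref{eq:z}. If $s_l>0$, then \eqref{eq:s} would give $\eta\le a_l\ip{x_l}{e_l}\le2\delta(R+2)<\eta$. Hence $s_l=0$ and $b_l=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Take $k=\lfloor\chi\rfloor$, so that the condition number $49k^2$ is at most $\kappa$. Put $N=\lceil T/k\rceil\ge k$ and $B=32\sqrt N$. Let the domain be any centered ball containing $e$, and let $R$ bound $|x|$ on it. We can take $R$ independent of $m$. The signs of $e$ are independent and uniform.

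\emph{The oracle.} At a query $x$, round each $a_j$ and $b_j$ randomly, without bias, to a neighboring multiple of $\nu$. Call the results $\tilde a_j$ and $\tilde b_j$. Here $1/\nu$ is an integer and $\nu\sqrt k(R+\sqrt k)\le B$. Draw $i\in[k]$ uniformly. We call $(\tilde a,\tilde b,i)$ the \emph{label} of the step. Labels lie in a finite set $\mathcal L$ that does not depend on $m$.

The answer has stages $\tilde a_jx_j-\tilde b_je_j$, with one exception. Let $j$ be the last stage with $\tilde b_j>0$. If it exists and $\tilde b_j\le4$, replace $\tilde b_je_j$ by a random vector $Y$ supported on block $i$ of that stage. The $m$ coordinates of $Y$ on this block are independent and equal to $\pm B/\sqrt m$. Their means are the corresponding coordinates of $k\tilde b_je_j$. Thus each sign of $Y$ has bias
\[
  \tilde b_j\sqrt k/B\le4\sqrt k/B\le1
\]
toward the matching sign of $e_j$. We generate these signs from fresh uniform random variables. The oracle is unbiased, and
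\[
  \|G-g\|_*\le B+|Y|+4\|e_j\|_*\le3B .
\]

\emph{Runs with fixed labels.} Say that step $t$ is in phase $\lceil t/N\rceil\le k$, and treat the output as a last query in phase $k$. Call a sequence in $\mathcal L^T$ \emph{admissible} if, at every step of phase $j$, it has $\tilde b_j\le4$ and $\tilde b_l=0$ for $l>j$. Fix such a sequence. Consider the run in which it replaces the true labels, with the same $e$, the same uniform variables and the same randomness of the algorithm.

Take a query $x$ of this run in phase $j$. Condition on the algorithm's randomness, on $e_1,\dots,e_{j-1}$, and on all earlier vectors $Y$. These determine $x$. The vectors $e_l$ with $l>j$ remain uniform. Each sign of $e_j$ has been observed only through its own coordinate of at most $N$ vectors $Y$. So these signs remain independent. Let $\bar e_j$ be the conditional mean of $e_j$.

Suppose that a uniform sign $\varepsilon$ is observed through conditionally independent signs $Z_t$ with means $\beta_t\varepsilon$. Pinsker's inequality, subadditivity of mutual information, and the bound of relative entropy by the chi-square divergence give
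\[
  \E\big(\E[\varepsilon\mid Z]\big)^2\le2I(\varepsilon;Z)\le2\sum_tI(\varepsilon;Z_t)\le2\sum_t\beta_t^2 .
\]
Each $Y$ involves $m$ of the $km$ signs, so $\E|\bar e_j|^2\le32N/B^2=1/32$. Moreover, $|\bar e_j|^2$ is an average of $km$ independent variables in $[0,1]$. By Hoeffding's inequality, except with probability $\exp(-km/512)+2k\exp(-km\delta^2/2)$, we have
\[
  |\bar e_j|\le\tfrac14,\qquad|\ip{x_j}{e_j-\bar e_j}|\le\delta|x_j|,\qquad|\ip{x_l}{e_l}|\le\delta|x_l|\quad(l>j).
\]
Since $\delta\le1/12$, these inequalities imply \eqref{eq:corr}.

\emph{The true run.} There are at most $(T+1)|\mathcal L|^T$ pairs of an admissible sequence and a query. So for large $m$, with probability at least $1/2$, \eqref{eq:corr} holds for all of them. On this event the true labels are admissible, by induction on $t$. Indeed, suppose that the first $t-1$ true labels begin an admissible sequence. Then the true query $t$ equals query $t$ of the run with that sequence. It satisfies \eqref{eq:corr}, so Lemma~\ref{lem:chain} makes label $t$ admissible. Rounding does no harm here, because $0$ and $4$ are multiples of $\nu$.

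The output then satisfies \eqref{eq:corr} as well, and $f(\hat x)-f(e)\ge\frac12$. Finally apply \eqref{eq:scale} with $\epsilon_0=\frac12$, $\mu_0=\frac27$, $\|e\|=1$ and $V_0^2=9B^2=O(T/\chi)$.
\end{proof}

\subsection*{The second construction}
The notation of the first construction is no longer in force. Fix $\alpha\in(0,\frac23]$ and integers $h,r,m\ge1$. Put
\[
  n=r2^h,\quad c_j=2^{\alpha j},\quad w=rc_h,\quad\bar w=w+\sum_{j=0}^{h-1}c_j,\quad
  q=2+\log_2n,\quad\Delta=\frac1{32n^2},\quad\delta=\frac\Delta{16n}.
\]
The variable $x$ has $n$ blocks. In block $i$ we hide a standard basis vector $e_i\in\R^m$, and we write $u_i=\ip{x_i}{e_i}$ and $e=(e_1,\dots,e_n)$. For $B\in[n]$ and a vector $a$ with at most $B$ entries, let
\[
  S_B(a)=\min_{\tau\ge0}\big\{\tau^2+4B\|(a-\tau)_+\|_q^2\big\},\qquad a^+=\max\{0,\max\nolimits_ia_i\}.
\]

\begin{lem}\label{lem:gate}
The function $S_B$ is convex and differentiable. Let $\lambda=\nabla S_B(a)$, and let $\tau$ be the minimizer. Then
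\begin{enumerate}
\item $S_B(a+v)\le S_B(a)+\ip\lambda v+16Bq\|v\|_\infty^2$;
\item $\lambda\ge0$, $\|\lambda\|_1=2\tau$, and $\lambda_i=0$ whenever $a_i\le\tau$;
\item $(1-\frac1{4B})a^+\le\tau\le a^+$, and hence $S_B(a)\ge(a^+)^2/2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\phi(a)=\|a_+\|_q^2$. The standard smoothness inequality for $\|\cdot\|_q^2$ gives
\[
  \phi(a+v)\le\|a_++v\|_q^2\le\phi(a)+\ip{\nabla\phi(a)}v+(q-1)\|v\|_q^2 .
\]
Also $\|v\|_q\le2\|v\|_\infty$. Lemma~\ref{lem:partial} yields claim~1 with $\lambda=4B\nabla\phi(a-\tau)$, which also gives the sign and the support of $\lambda$. If $a^+=0$, then $\tau=0$ and $\lambda=0$. Otherwise $0<\tau<a^+$, and stationarity gives
\[
  2\tau=\|\lambda\|_1\ge\|\lambda\|_{q/(q-1)}=8B\|(a-\tau)_+\|_q\ge8B(a^+-\tau).\qedhere
\]
\end{proof}

Let $I=\{i_0+1,\dots,i_0+B\}\subset[n]$. The \emph{gate} on $I$ with \emph{source} $s$ and \emph{base} $b$ is
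\[
  \Gamma_I(s,b)=S_B\big((a_i)_{i\in I}\big),\qquad
  a_i=\omega_is+(1-\omega_i)b-u_i-\Delta,\qquad
  \omega_i=\frac12-\frac{i-i_0}{4B}\in\Big[\frac14,\frac12\Big].
\]
Take $r$ complete binary trees of height $h$, and number their leaves $1,\dots,n$ from left to right. Each node $v$ has a height $j(v)$, equal to $0$ at leaves, and a variable $y_v\in[0,1]$. Put $d_v=y_v-y_{\mathrm{parent}(v)}$, with $d_v=y_v$ at roots. For an internal node $v$, let $v'$ be its left child and let $I(v)$ be the set of leaves under its right child. Define $f(x)=\min_y\Phi(x,y)$, where
\begin{align}
  \mathcal Q(x,y)&=\sum_{i=1}^n|x_i-y_ie_i|^2+\sum_vc_{j(v)}d_v^2,\nonumber\\
  \Phi(x,y)&=\mathcal Q(x,y)+\frac1{2n}\sum_vy_v
  +16\sum_{v\text{ internal}}c_{j(v)-1}\Gamma_{I(v)}(y_{v'},y_v)+400w\,\Gamma_{[n]}(1,0).\label{eq:tree}
\end{align}

\begin{lem}\label{lem:tree}
We have $f(e)\le2w$, and $f(x)\ge3w$ whenever $|u_n|<\delta$. In the norm $\|\cdot\|_{(\chi)}$, $f$ is $O(nq\bar w)$-smooth. If $\alpha\le\frac13$ and $\alpha n/w\le\chi$, it is also $\frac\alpha2$-strongly convex.
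\end{lem}
\begin{proof}
At $x=e$ and $y\equiv1$ all gates vanish, so $f(e)\le w+1\le2w$. If $|u_n|<\delta$, the last gate has $a_n\ge\frac18$ and contributes at least $400w/128\ge3w$.

The sum over all gates of the coefficient times $B$ is $O(n\bar w)$. Smoothness follows from Lemmas~\ref{lem:gate} and~\ref{lem:partial}.

For strong convexity, let $v_j(i)$ be the ancestor of leaf $i$ at height $j$. For all real $y$,
\begin{equation}\label{eq:decomp}
  x_i=(x_i-y_ie_i)+\sum_{j=0}^hd_{v_j(i)}e_i .
\end{equation}
We apply the triangle inequality and Cauchy--Schwarz, first to one block and then to the whole vector. Since $n/w=2^{(1-\alpha)h}$, this gives
\[
  |x_i|^2\le\Big(1+\sum_{j=0}^h\frac1{c_j}\Big)\mathcal Q\le\frac4\alpha\mathcal Q,\qquad
  |x|^2\le\Big(1+\sum_{j=0}^h\frac{2^j}{c_j}\Big)\mathcal Q\le\frac{4n}w\mathcal Q\le\frac{4\chi}\alpha\mathcal Q .
\]
So $\mathcal Q\ge\frac\alpha4\|x\|^2$. As $\Phi-\mathcal Q$ is convex, Lemma~\ref{lem:partial} applies.
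\end{proof}

For $0\le\ell\le n$, let $U_\ell=\{x:|u_i|<\delta\text{ for all }i>\ell\}$. Call a node \emph{unfinished} if its last leaf exceeds $\ell$. Define $f_\ell$ like $f$, but fix $y_v=0$ at unfinished nodes and delete the entries $a_i$ with $i>\ell+1$ from every gate. Define $f_\ell^\circ$ like $f_\ell$, but with $u_{\ell+1}$ replaced by $0$ in the gates. Then $f_\ell$ depends only on $e_1,\dots,e_{\ell+1}$, and $f_\ell^\circ$ only on $e_1,\dots,e_\ell$. Both are differentiable by Lemma~\ref{lem:partial}, and $f_n=f_n^\circ=f$.

\begin{lem}\label{lem:local}
On the open set $U_\ell$ we have $f=f_\ell$ and $\|\nabla f_\ell-\nabla f_\ell^\circ\|_*\le C\bar w$, in the dual of $\|\cdot\|_{(\chi)}$.
\end{lem}
\begin{proof}
Let $\ell<n$ and $x\in U_\ell$, and let $y$ vanish at all unfinished nodes.

\emph{Step 1: $\partial\Phi/\partial y_v\ge0$ at each unfinished $v$.} The parent and the right child of $v$, if present, are unfinished. So $d_v=0$, and the same holds at the right child. A gate with source $y_v$ contributes a nonnegative derivative. If $v$ is the leaf $i$, the remaining terms give $-2u_i+\frac1{2n}\ge0$.

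Let $v$ be internal, of height $j$. Its left child contributes $-2c_{j-1}y_{v'}$. The last entry of its own gate is at least $y_{v'}/4-2\Delta$. By Lemma~\ref{lem:gate}, the derivative of that gate in its base is
\[
  \sum_i\lambda_i(1-\omega_i)\ge\tau\ge a^+/2\ge y_{v'}/8-\Delta .
\]
The total is at least $\frac1{2n}-16c_{j-1}\Delta\ge0$, because $c_{j-1}\le n$.

By convexity, a minimizer of $\Phi(x,\cdot)$ among the $y$ that vanish at unfinished nodes is therefore a minimizer over the whole box.

\emph{Step 2: the deletions do not change $\Phi(x,y)$.} A gate with an entry $i>\ell+1$ has base $0$. If $i_0>\ell$, its source is also $0$. All its entries are then negative, and it vanishes both before and after deletion.

Otherwise $\ell+1\in I$. Suppose that $a_i>0$ for some $i>\ell+1$. Then $s>2(\Delta-\delta)\ge16B\delta$. Since $a_{\ell+1}\le s/2$,
\[
  a_{\ell+1}-a_i\ge\frac s{4B}-2\delta\ge\frac s{8B}\ge\frac{a_{\ell+1}}{4B}.
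\]
By claim~3 of Lemma~\ref{lem:gate}, every deleted entry is thus at most the minimizer $\tau$ of the shortened gate. Restoring these entries costs nothing at this $\tau$, and it cannot lower the minimum. Steps~1 and~2 prove $f=f_\ell$ on $U_\ell$.

\emph{Step 3: the gradient bound.} Regard $e_{\ell+1}$ as a vector supported on its block, and put $x'=x-u_{\ell+1}e_{\ell+1}\in U_\ell$. Differentiating the identity $f_\ell^\circ(x)=f_\ell(x')+u_{\ell+1}^2$ gives
\[
  \nabla f_\ell^\circ(x)=\nabla f(x')+(2u_{\ell+1}-\zeta)e_{\ell+1},\qquad\zeta=\ip{\nabla f(x')}{e_{\ell+1}}.
\]
By Step~1, only the gates that contain $\ell+1$ contribute to $\zeta$. There is at most one of each height, besides the last gate. Each has base $0$, so $a_{\ell+1}\le\frac12$. If $\lambda_{\ell+1}>0$, then $\tau<a_{\ell+1}$ and hence $\lambda_{\ell+1}\le2\tau\le1$. Thus $|\zeta|\le400\bar w$. Finally $\|\nabla f(x)-\nabla f(x')\|_*=O(nq\bar w\delta)=O(\bar w)$.
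\end{proof}

Let $\ell(x)$ be the least $\ell$ with $x\in U_\ell$. For $\xi\sim\mathrm{Bernoulli}(p)$ define
\begin{equation}\label{eq:oracle}
  G(x,\xi)=\nabla f_\ell^\circ(x)+\frac\xi p\big(\nabla f_\ell(x)-\nabla f_\ell^\circ(x)\big),\qquad\ell=\ell(x).
\end{equation}
By Lemma~\ref{lem:local}, this oracle is unbiased and has variance $O(\bar w^2/p)$. When $p=1$ it is exact, and we then let it return $f_\ell(x)=f(x)$ as well.

\begin{lem}\label{lem:progress}
Let $|x|\le R$ on $\X$, and let the $e_i$ be independent and uniform, with $m\ge4(T+1)nR^2/\delta^2$. Suppose that $pT\le n/4$, or that $p=1$ and $T<n$. Then every algorithm has $f(\hat x)-f(e)\ge w$ with probability at least $1/2$.
\end{lem}
\begin{proof}
Let $K_t=\xi_1+\dots+\xi_t$, and regard the output as query $T+1$. Consider a modified run. At step $t$ it replaces $\ell(x)$ by the largest index $i\le K_{t-1}$ with $|u_i|\ge\delta$, or by $0$ if there is none. Its answer at step $t$ involves only the $e_i$ with $i\le K_t$.

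Given the $\xi$'s, query $t$ of the modified run is therefore independent of each $e_i$ with $i>K_{t-1}$. For such an $i$, $\Pr\{|u_i|\ge\delta\}\le R^2/(m\delta^2)$. With probability at least $3/4$ none of these events occurs, and then the modified run equals the true run. Also $K_T<n$ with probability at least $3/4$. When both hold, the output has $|u_n|<\delta$, and Lemma~\ref{lem:tree} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Let $\Lambda=\log_2\kappa\ge3$, $\alpha=1/\Lambda$ and $r=\lceil\Lambda\rceil$. Let $h$ be the largest integer with $\alpha2^{(1-\alpha)h}\le\chi$. Then $h\ge1$ and
\begin{equation}\label{eq:h}
  \chi/2<\alpha n/w\le\chi .
\end{equation}
Since $2^{(1-\alpha)h}\le\chi\Lambda\le\kappa$, we have $h\le\frac32\Lambda$ and $c_h<3$. So $w$ and $\bar w$ are $\Theta(\Lambda)$, and $n=O(\chi\Lambda^2)$. If the constant in the assumption on $\chi$ is small, then $n\le\kappa\le T$ and $q\le2\Lambda$. By Lemma~\ref{lem:tree} the condition number is then $O(nq\bar w/\alpha)=O(\chi\Lambda^5)$, which is at most $\kappa$ for the same reason.

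Use the oracle \eqref{eq:oracle} with $p=n/(4T)$, on any centered ball containing $e$. Lemma~\ref{lem:progress} applies for large $m$. We have $\epsilon_0=w$, $\mu_0=\alpha/2$, $V_0^2=O(w^2T/n)$ and $\|e\|^2=\max\{1,n/\chi\}\le w/\alpha$. Hence
\[
  \frac{\epsilon_0\mu_0}{V_0^2}=\Omega\Big(\frac{\alpha n}{wT}\Big)=\Omega\Big(\frac\chi T\Big),\qquad
  \frac{\epsilon_0}{4\mu_0\|e\|^2}\ge\frac12,
\]
and \eqref{eq:scale} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
After replacing $\chi$ by $\min\{\chi,T^{1/3}\}$, we may assume $\chi^3\le T$. Take $\alpha=\frac13$ and choose $h$ as in the previous proof, so that \eqref{eq:h} holds. Then $2^h\le(3\chi)^{3/2}\le6\sqrt T$. With $r=\lfloor T/2^h\rfloor+1$ we get $T<n\le7T$ and $w=\Theta(T/\chi)$. Let
\[
  \X=\{x:\|x_i\|_1\le1\text{ for all }i\}.
\]
This set contains $e$, and $|x|\le\sqrt n$ on it.

On $\X$ every gate has $a^+\le2$, so its gradient in $x$ has $\ell_1$ norm at most $4$. The gates of one height have disjoint supports. The quadratic term and the internal gates therefore contribute to $\nabla f$ a vector of Euclidean length at most
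\[
  4\sqrt n+64\sum_{j=1}^hc_{j-1}\sqrt{n/2^j}=O(\sqrt n).
\]
The last gate contributes a vector of $\ell_1$ norm at most $1600w$. Hence $\|\nabla f\|_*=O(\sqrt{\chi n}+w)=O(w)$ on $\X$, where we used $\chi^3\le T$.

Apply Lemma~\ref{lem:progress} with $p=1$. With $\epsilon_0=w$, $\mu_0=\frac16$ and $V_0=O(w)$, we have $\epsilon_0\mu_0/V_0^2=\Omega(\chi/T)$. Rescaling completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:l3}]
Take $\alpha=\frac23$, $r=1$ and $T<n=2^h\le2T$, so that $w=n^{2/3}$. Keep the domain of the previous proof. From \eqref{eq:decomp} and $\|\cdot\|_3\le|\cdot|$,
\[
  \|x\|_3\le\Big(\sum_i|x_i-y_ie_i|^2\Big)^{1/2}+\sum_{j=0}^h2^{j/3}\Big(\sum_{j(v)=j}d_v^2\Big)^{1/2}\le\sqrt{(h+2)\mathcal Q}.
\]
So we may take $\mu_0=2/(h+2)$. The same decomposition of the gradient as before gives
\[
  \|\nabla f\|_{3/2}\le4n^{2/3}+64\sum_{j=1}^hc_{j-1}(n/2^j)^{2/3}+1600w=O(hw).
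\]
Lemma~\ref{lem:progress} with $p=1$ gives $\epsilon_0=w$. Thus $\epsilon_0\mu_0/V_0^2=\Omega(1/(h^3w))$, as required.
\end{proof}

\subsection*{The algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $H_t(x)=\sum_{\tau\le t}\tau\ip{\hat g_\tau}x+W_t\psi(x)$. The point $x_{t-1}$ minimizes $H_{t-1}+t^{2/3}\psi$, which is $\mu W_t$-strongly convex. Therefore
\[
  \min_\X H_t\ge\min_\X H_{t-1}+t^{2/3}\psi(x_{t-1})+t\ip{\hat g_t}{x_{t-1}}-\frac{t^2M^2}{2\mu W_t}.
\]
Put $r_t=\|x_{t-1}-x_*\|$. We sum over $t$ and use $\min H_T\le H_T(x_*)$, $W_t\ge\frac35t^{5/3}$ and the Lipschitz property of $\psi$. This gives
\[
  \sum_tt\ip{\hat g_t}{x_{t-1}-x_*}\le\sum_t\Big(t^{2/3}Mr_t+\frac{5t^{1/3}M^2}{6\mu}\Big)
  \le\sum_t\Big(\frac{\mu tr_t^2}4+\frac{11t^{1/3}M^2}{6\mu}\Big).
\]
Let $Z_t=\ip{g(x_{t-1})-\hat g_t}{x_{t-1}-x_*}$. By Jensen's inequality and the strong convexity of $f$,
\[
  \frac{T(T+1)}2\big(f(\bar x_T)-f(x_*)\big)\le\frac{11T^{4/3}M^2}{6\mu}+\sum_tt\Big(Z_t-\frac{\mu r_t^2}4\Big).
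\]
Given the past, $Z_t$ has mean zero and lies in an interval of length $2Mr_t$. Take $u=\mu/(2TM^2)$. By Hoeffding's lemma, the conditional mean of $\exp(ut(Z_t-\mu r_t^2/4))$ is at most one. So the last sum exceeds $\theta/u$ with probability at most $e^{-\theta}$. Dividing by $T(T+1)/2$ proves the theorem.
\end{proof}

\appendix
\section*{Supporting lemma}
The following facts about partial minimization are standard.

\begin{lem}\label{lem:partial}
Let $\Phi(x,y)$ be jointly convex and differentiable in $x\in\R^d$, with $y$ ranging over a convex set. Suppose that $f(x)=\min_y\Phi(x,y)$ is attained for every $x$.
\begin{enumerate}
\item If $\Phi-\mathcal Q$ is convex for a quadratic form with $\mathcal Q(x,y)\ge\frac\mu2\|x\|^2$ everywhere, then $f$ is $\mu$-strongly convex.
\item If $\Phi(x+v,y)\le\Phi(x,y)+\ip{\nabla_x\Phi(x,y)}v+\frac L2\|v\|^2$ always holds, then $f$ is $L$-smooth, and $\nabla f(x)=\nabla_x\Phi(x,y)$ for every minimizing $y$.
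\end{enumerate}
\end{lem}
\begin{proof}
Let $y$ and $y'$ be minimizers for $x$ and $x'$, and let $s\in[0,1]$. Evaluating $\Phi$ at the convex combination of the two pairs gives
\[
  f(sx+(1-s)x')\le sf(x)+(1-s)f(x')-s(1-s)\mathcal Q(x-x',y-y').
\]
This proves the first claim. With $\mathcal Q=0$, it shows that $f$ is always convex.

For the second claim put $g=\nabla_x\Phi(x,y)$. Then $f(x+v)\le f(x)+\ip gv+\frac L2\|v\|^2$ for all $v$. So $g$ is the only subgradient at $x$, and $g=\nabla f(x)$. Combine this upper bound with the tangent lower bound at $x'$, and optimize over $v$. The result is
\[
  f(x)\ge f(x')+\ip{\nabla f(x')}{x-x'}+\frac1{2L}\|\nabla f(x)-\nabla f(x')\|_*^2 .
\]
Adding the same inequality with $x$ and $x'$ exchanged gives $\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|$.
\end{proof}

\end{document}
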